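\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Batch Sojourn Times in Multi-Core Processor-Sharing Queues with Heavy-Tailed Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A request that is split into parallel jobs is complete only when its last job has been served. We determine the exact tail asymptotics of this batch sojourn time $\Omega$ in the Processor-Sharing queue with Poisson batch arrivals, any fixed number of cores, light-tailed job sizes and a heavy-tailed batch size $B$. When the tail of $B$ is regularly varying with index $-\alpha<-1$, the tail of $\Omega$ is one degree heavier, with an explicit constant. For lognormal tails and Weibull tails of any shape $\beta<1$, we assume that job sizes have an exponential-type tail and satisfy Cram\'er's condition, as all phase-type distributions do. One formula then gives $\P(\Omega>x)$ in terms of the single-server busy period. It has three regimes, separated by thresholds that depend on the load $\varrho^*$. For exponential job sizes, the reduced-load equivalence $\P(\Omega>x)\sim\P(B>(1-\varrho^*)x)$ holds if $(1-\varrho^*)/(2-\varrho^*)<\beta<\min(1-\varrho^*,1/2)$, and fails outside the closure of this interval. At fixed total capacity, these asymptotics do not depend on the number of cores.
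\end{abstract}

\section{Introduction}

Virtualized network functions, like many other cloud applications, break each request into jobs that run concurrently on a multi-core platform. The operating system divides the cores evenly among the jobs, and the request misses its deadline as soon as one of its jobs does. The relevant model is thus a Processor-Sharing (PS) queue with batch arrivals, and the relevant quantity is the tail of the sojourn time $\Omega$ of a whole batch.

Guillemin, Quintuna Rodriguez and Simonian~\cite{GQS} studied this tail for one server, exponential job sizes and geometric batch sizes. They bounded $\Omega$ by the residual busy period and showed that both have the same decay rate. They then approximated $\Omega$ by assuming that the jobs of the batch take uniformly random ranks among the departures of that period. The Laplace transform and the exact tail asymptotics were later obtained for the same model~\cite{GSNQ1,GSNQ2}. For general distributions, mean job sojourn times have been analyzed~\cite{KMR,AAB}, but a recent study of datacenter traffic had to simulate even the mean of $\Omega$~\cite{RR}.

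Much more is known when jobs arrive one at a time. For light-tailed job sizes, PS typically has the decay rate of the busy period~\cite{MZ}. For regular enough heavy tails, a long sojourn is caused by the size $S$ of the job itself, and its probability is asymptotic to $\P(S>(1-\varrho^*)x)$, where $\varrho^*$ is the load~\cite{ZB,JM03,GRZ}. This \emph{reduced-load equivalence} is a main argument in favor of PS. It holds from power tails up to Weibull tails of shape less than $1/2$, a range that does not depend on the load~\cite{JM03}. The busy period obeys a similar law~\cite{DT,JM04}, and its asymptotics are also known for shapes in $[1/2,1)$~\cite{DS}.

In a parallel application, however, a large request is typically made of many ordinary jobs. In this paper, we therefore take light-tailed job sizes and a heavy-tailed batch size $B$, and we keep the $C$ cores of the platform in the model. To our knowledge, no tail asymptotics for $\Omega$ are available in this setting, even for $C=1$. We obtain two results.

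If the tail of $B$ is regularly varying with index $-\alpha<-1$, then $\P(\Omega>x)$ is asymptotic to an explicit multiple of $x\,\P(B>x)$ (Theorem~\ref{thP}).

The main result (Theorem~\ref{thW}) covers lognormal tails and Weibull tails of any shape $\beta<1$, for job sizes with an exponential-type tail that satisfy Cram\'er's condition. It gives the asymptotics of $\P(\Omega>x)/\P(T>x)$, where $T$ is the single-server busy period. For exponential job sizes, the regimes are as follows.
\begin{itemize}
\item If $\beta<(1-\varrho^*)/(2-\varrho^*)$, the ratio tends to infinity. The typical late batch is not large, but arrives shortly after a very large one.
\item If $(1-\varrho^*)/(2-\varrho^*)<\beta<1-\varrho^*$, the ratio tends to $1-\varrho^*$. The late batch is the very large one.
\item If $\beta>1-\varrho^*$, the ratio tends to zero. The late batch is very large and also contains an unusually long job.
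\end{itemize}
For batches, the reduced-load equivalence thus holds only in a window of shapes, and this window moves with the load.

The mechanism corrects the equi-probability assumption of~\cite{GQS}. In the busy period generated by a very large batch, its jobs of size $u$ leave when a fraction $G(u)$ of the period has elapsed, where $G$ is a Pollaczek--Khinchine distribution function. The proofs combine this fact with the branching representation of PS~\cite{Gri} and with truncation and exponential tilting, which are classical for sums of heavy-tailed variables~\cite{Nag}. The law of large numbers behind $G$ is the fluid limit of the PS queue~\cite{CKW}. The difficulty is that we need it near the very end of the busy period, and under a conditioning that biases the whole period when $\beta\ge1/2$.

Section~\ref{secBP} describes the model and its busy period. Section~\ref{secLarge} studies long busy periods for lognormal and Weibull batch sizes. The two theorems are proved in Section~\ref{secOmega}. Section~\ref{secLoad} examines the influence of the load and compares PS with FIFO, and Section~\ref{secConc} concludes.

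\section{The queue and its busy period}
\label{secBP}

Batches arrive according to a Poisson process with rate $\varrho>0$, and each holds $B\ge1$ jobs. Job sizes are i.i.d.\ copies of a variable $S>0$, independent of the batch sizes. Throughout the paper,
\[
\E(S)=1,\qquad \E(e^{sS})<\infty\ \text{ for some } s>0,
\]
and $\varrho^*=\varrho\,\E(B)<1$. There are $C\ge1$ cores of speed $1/C$. When $N$ jobs are present, each is served at rate $1/\max(N,C)$. We set
\[
m=\frac1{1-\varrho^*},\qquad n=\frac xm ,
\]
and all limits are taken as $x\to\infty$. The letter $c$ denotes positive constants that may change from line to line.

The batch size satisfies one of the following assumptions.
\begin{itemize}
\item[(P)] $\P(B>y)$ is regularly varying with index $-\alpha$, where $\alpha>1$. We then set $Q(y)=-\log\P(B>y)$.
\item[(W)] $\P(B>y)\sim e^{-Q(y)}$, where $Q$ is continuously differentiable, $Q'$ is regularly varying with index $\beta-1$ for some $\beta\in[0,1)$, and $yQ'(y)\to\infty$.
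\end{itemize}
Assumption (W) covers lognormal tails ($\beta=0$) and Weibull tails of shape $\beta$. It implies that $Q$ is regularly varying with index $\beta$, that $yQ'(y)\le Q(y)$ for large $y$, and that $Q(y)/\log y\to\infty$. In particular, all moments of $B$ are finite. We use Karamata's theorem and Potter's bounds as stated in~\cite{BGT}.

Together with (W), Theorem~\ref{thW} requires:
\begin{itemize}
\item[(S)] There are $0<\kappa<\mu<\infty$ such that $\P(S>u+v)\sim e^{-\mu v}\P(S>u)$ as $u\to\infty$ for every $v$, and
\[
\varrho^*\int_0^\infty e^{\kappa u}\P(S>u)\,\dd u=1 .
\]
\end{itemize}
All phase-type and gamma distributions satisfy (S). We set $\nu=\mu/\kappa>1$.

\subsection{Families of jobs}

Let $C=1$ and measure time by the \emph{virtual time} $\int\dd t/N(t)$. On this scale a job lives for a time equal to its size, and batches arrive at rate $\varrho N$. Attribute each batch to one of the jobs present, chosen at random. Every job then begets batches at rate $\varrho$ during its life, independently of the others~\cite{Gri}.

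A job and its descendants form a \emph{family}. Let $Y(u)$ be the service received by a family during its first $u$ units of virtual time, and let $Y=Y(\infty)$ be its total work. The real time elapsed is the service received by all families together.

Let $F_e$ be the distribution with density $\P(S>u)$, and define
\[
G=(1-\varrho^*)\sum_{k\ge1}(\varrho^*)^{k-1}F_e^{*k},\qquad \Gb=1-G,
\]
\[
\pi(y)=\P(\Gb(S)<y).
\]
For exponential job sizes, $\Gb(u)=e^{-u/m}$, $\nu=m$ and $\pi(y)=y^m$ on $[0,1]$.

\begin{lemma}
\label{lemG}
The function $G$ is continuous and strictly increasing, and $\E(Y(u))=mG(u)$. Under (S), $e^{\kappa u}\Gb(u)$ has a finite positive limit, and $\pi$ is regularly varying at $0$ with index $\nu$.
\end{lemma}

\begin{IEEEproof}
The mean number $g(u)$ of members of a family alive at virtual time $u$ satisfies
\[
g(u)=\P(S>u)+\varrho^*\int_0^u\P(S>v)\,g(u-v)\,\dd v .
\]
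Iteration shows that $g$ is $m$ times the density of $G$, and that $g>0$. This proves the first two claims.

The limit of $e^{\kappa u}\Gb(u)$ is the Cram\'er--Lundberg estimate~\cite[Ch.~XIII]{Asm}, which applies since $\kappa<\mu$. It gives $\Gb^{-1}(y)=\kappa^{-1}\log(c/y)+o(1)$ as $y\to0$. The last claim follows from (S) and $\pi(y)=\P(S>\Gb^{-1}(y))$.
\end{IEEEproof}

\subsection{Moments of the busy period}

Return to $C$ cores. A state $\xi$ is a list of residual job sizes, with sum $|\xi|$. Let $D(\xi)$ be the time needed to empty the queue from $\xi$. Let $D$ be the length of a busy period and $K$ the number of its batches. For $C=1$, we write $T$ for $D$.

The superscript $\circ$ refers to the \emph{truncated} queue, which discards batches with more than $y$ jobs. Set $\gamma_0=1-1/\alpha$ under (P) and $\gamma_0=1$ under (W).

\begin{lemma}
\label{lemD}
(a) Let $k=1$ under (P), and let $k\ge1$ be arbitrary under (W). Uniformly in large $y$, including $y=\infty$, we have $\E(D^\circ(\xi)^k)\le c\,(1+|\xi|)^k$, and $D^\circ$ is stochastically dominated by a fixed variable with finite $k$-th moment.

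(b) Let $c_0=2m(1+C)$ and $\gamma<\gamma_0$. For large $y$ and $0\le\theta\le\gamma Q(y)/(my)$,
\[
\E(e^{\theta D^\circ})\le2,\qquad \E(e^{\theta D^\circ(\xi)})\le 2e^{c_0\theta|\xi|}.
\]
\end{lemma}

The proof is given in the Appendix. These bounds extend to numbers of batches, because the number of Poisson arrivals up to a stopping time $\zeta$ has $k$-th moment at most $c\,(1+\E(\zeta^k))$~\cite[Ch.~1]{Gut}.

Call a batch \emph{late} if its sojourn time exceeds $x$, and let $L$ be the number of late batches in a busy period. Since $\E(D)<\infty$, the queue is positive recurrent and regenerative, so that
\begin{equation}
\label{regen}
\P(\Omega>x)=\frac{\E(L)}{\E(K)},\qquad L\le K\,\mathbf 1_{D>x}.
\end{equation}

\subsection{The first large batch}
\label{secFirst}

Fix $\varepsilon\in(0,1/4)$, to be chosen small later. A batch is \emph{large} if it has more than $\varepsilon n$ jobs. Unless stated otherwise, truncation is at $y=\varepsilon n$.

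The \emph{history} of a batch is the part of its busy period that precedes it. It has a duration $\sigma$, contains $K_-$ batches and ends in a state $\xi$. Let $k_x$ be the mean number of batches of a busy period that are not preceded in it by a large batch. Let $\chi_x$ be the distribution of their histories, that is, the corresponding mean counting measure divided by $k_x$. By monotone convergence, $k_x\to\E(K)$ and $\chi_x$ converges in total variation.

Such a history is the beginning of a truncated busy period, in which the work $|\xi|$ must still be served. For non-decreasing $f\ge0$, we therefore have
\begin{equation}
\label{hist}
\int f(\sigma+|\xi|,K_-)\,\dd\chi_x\le f(0,0)+\E\bigl(K^\circ f(D^\circ,K^\circ)\bigr).
\end{equation}

Under $\P'$, a history is drawn from $\chi_x$, an independent batch of size $B$ arrives at time $0$, and the queue then runs until it is empty. The size of a batch is independent of its history. Hence, for any functional $F\ge0$ of the busy period,
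\begin{equation}
\label{first}
\E(F;\text{ some batch is large})=k_x\,\E'(F;\,B>\varepsilon n).
\end{equation}

We now describe the evolution after time $0$, given $B=b\ge C$. Let $S_i$ be the job sizes of the batch and $Y_i(\cdot)$ their families in the single-server queue. Set
\[
X_b(u)=\sum_{i\le b}Y_i(u),\qquad X_b=X_b(\infty),
\]
\[
R_b(u)=X_b-X_b(u),\qquad \hat S_b=\max_{i\le b}S_i .
\]
Let $X_\xi$ be the total work of the families of the jobs in $\xi$.

The $C$-core queue coincides with the single-server queue until the first time $\tau$ at which fewer than $C$ jobs are present. At that time we switch it to fresh independent arrivals. Let $D'$ be the time it still needs to empty.

We shall also insert an independent \emph{extra batch} at a time $t<\tau$, with corresponding virtual time $v$. Its largest job is $\hat S$, the total work of its families is $X^e$, and its sojourn time is $\Omega_t$. The switching time and $D'$ then refer to the enlarged system, while $\tau$ keeps its meaning. Without an extra batch, $X^e=0$. By the compensation formula for Poisson processes, the mean number of late batches arriving in $(0,\tau\wedge t_0)$ is
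\begin{equation}
\label{comp}
\varrho\int_0^{t_0}\P'(t<\tau,\ \Omega_t>x)\,\dd t .
\end{equation}

Let $Y_*=\max(Y_1,\dots,Y_b,X_\xi,X^e)$. Fewer than $C$ families are alive at the switching time, so their remaining work is at most $CY_*$. Given all families, $D'$ is thus distributed as $D(\xi')$ for a state with $|\xi'|\le CY_*$. Moreover, for a batch that arrives before the switch, the departure times in the two queues differ by at most $CY_*+D'$. With
\[
\Delta=\sigma+X_\xi+X^e+CY_*+D',
\]
we obtain the following bounds.
\begin{itemize}
\item[(i)] $|D-X_b|\le\Delta$ and $|\tau-X_b|\le\Delta$.
\item[(ii)] The sojourn time of the batch arriving at time $0$ is within $\Delta$ of $X_b(\hat S_b)$. That of an earlier batch with largest job $h$ is at most $X_b(h)+\Delta$.
\item[(iii)] $t-\Delta\le X_b(v)\le t$ and $|t+\Omega_t-X_b(v+\hat S)|\le\Delta$.
\end{itemize}

\section{Long busy periods}
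\label{secLarge}

Assumption (W) holds throughout this section. Define
\[
H=nQ'(n),\qquad a=\frac xH=\frac m{Q'(n)},\qquad\delta=\frac{1-\beta}{10}.
\]
Then $H\to\infty$, $H=x^{\beta+o(1)}$, and $a\ge x^{9\delta}$ for large $x$. We call \emph{negligible}, and denote by $\negl$, any quantity that is $O(x^{-k})$ for every $k$.

Note that $Q(\varepsilon n)/(m\varepsilon n)\sim\varepsilon^{\beta-1}Q(n)/x$ and that $Q(n)\ge H$. For any constant $A$, a small enough $\varepsilon$ therefore makes Lemma~\ref{lemD}(b) valid for all $\theta\le A/a$, both with $C$ cores and with one. We fix $A$ large, depending only on $m$ and $C$, and choose $\varepsilon$ accordingly.

Let $\bP$ be defined like $\P'$, except that the large batches arriving after time $0$ are discarded. They form an independent Poisson process. We extend the families of the batch to an infinite i.i.d.\ sequence, independent of $B$, and set
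\[
I=[n/2,2n],\qquad Z=\frac{X_B-x}a,
\]
\[
p=\bP(B\in I,\ X_B>x).
\]

\subsection{Change of measure}

Let $\Lambda(\theta)=\log\bE(e^{\theta Y})$. Let $\bE^\theta$ refer to a truncated family whose distribution is tilted by $e^{\theta Y-\Lambda(\theta)}$. By Lemma~\ref{lemD}, $Y$ has bounded moments of all orders, and $0\le\Lambda(\theta)\le\log3$ for $0\le\theta\le A/a$. By the Cauchy--Schwarz inequality, its moments stay bounded under $\bE^\theta$ for $0\le\theta\le3/a$.

Uniformly in such $\theta$ and in functionals $0\le f\le1+Y^3$ of the family,
\begin{equation}
\label{tiltmean}
\bE^\theta(f)=(1+O(x^{-8\delta}))\,\E(f)+\negl,
\end{equation}
where $\E$ refers to the untruncated family. The $O$-term is absent if $\theta=0$. Indeed, the event $Y>x^\delta$ contributes a negligible amount, and outside it $e^{\theta Y}=1+O(x^{-8\delta})$. Truncation modifies the family with probability at most $\varrho m\,\P(B>\varepsilon n)$, which is also negligible.

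In particular, $\Lambda'(0)=m+\negl$. Uniformly on $[0,3/a]$, we have $\Lambda'\to m$, while $\Lambda''$ tends to the variance of the untruncated $Y$, which is positive.

\begin{lemma}
\label{lemTilt}
We have $p\ge c\,\P(B>n)$. For the integers $b\in I$, there are $\theta_b\in[0,3/a]$ such that
\begin{equation}
\label{tilt}
\P(B=b)\,e^{b\Lambda(\theta_b)-\theta_bx}\le c\sqrt x\,p .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $\P(B=b)\le ce^{-Q(b)}$, it suffices to prove (\ref{tilt}) with $e^{-Q(b)}$ in place of $\P(B=b)$. Set $b_0=\lceil x/\Lambda'(3/a)\rceil$ and $b_1=\lfloor x/\Lambda'(0)\rfloor$. Then $b_0\sim n$, $b_1=n+O(1)$ and $b_1-b_0\ge cH-2>0$.

For $b_0\le b\le b_1$, we have $Q(2n)-Q(b)\ge cH$, so that
\begin{align}
p&\ge\P(b\le B\le2n)\,\bP(X_b>x)\nonumber\\
&\ge ce^{-Q(b)}\,\bP(X_b>x).\label{plow}
\end{align}
Define $\theta_b$ by $b\Lambda'(\theta_b)=x$. Under this tilt, $X_b$ has mean $x$. As $a\to\infty$, the Berry--Esseen theorem shows that it falls in $(x,x+a]$ with probability at least $x^{-1/2}$. Hence
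\[
\bP(X_b>x)\ge e^{-3}x^{-1/2}e^{b\Lambda(\theta_b)-\theta_bx},
\]
and (\ref{plow}) gives the claim.

For $b<b_0$, take $\theta_b=\theta_{b_0}$. We have $\theta_{b_0}=3/a-O(1/x)$, so $\Lambda(\theta_{b_0})\sim3Q'(n)$, whereas $Q'\le2.1\,Q'(n)$ on $I$. Thus $b\Lambda(\theta_{b_0})-Q(b)$ increases with $b$, and the claim follows from the case $b=b_0$.

For $b>b_1$, take $\theta_b=0$. Since $\bP(X_{b_1}>x)\to1/2$, (\ref{plow}) gives $p\ge ce^{-Q(b_1)}$. This proves both remaining claims.
\end{IEEEproof}

Let $\bP_b$ be $\bP$ conditioned on $B=b$, with the first $b$ families tilted by $\theta_b$. An event $E$ is \emph{exceptional} if $\max_{b\in I}\bP_b(E)$ is negligible. Set
\[
\cA=\{B\in I,\ X_B+\Delta>x-a\}.
\]
Let $\cG=\cG_1\cap\cG_2\cap\cG_3$, where the three events are as follows.
\begin{itemize}
\item[$\cG_1$:] $\Delta\le x^\delta$, $K_-\le x^\delta$, and no batch is discarded before the queue empties.
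\item[$\cG_2$:] For all $h\ge0$ and $b\le2n$,
\[
|R_b(h)-bm\Gb(h)|\le x^{-\delta}(x\Gb(h)+a).
\]
\item[$\cG_3$:] For all $0\le i<j\le2n$,
\[
|X_j-X_i-m(j-i)|\le x^{-\delta}(j-i+a).
\]
\end{itemize}

\begin{lemma}
\label{lemGood}
Every exceptional event $E$ satisfies $\bE(K;\cA\cap E)=p\cdot\negl$. The complement of $\cG$ is exceptional. Both claims also hold with an extra batch, uniformly in $t$.
\end{lemma}

\begin{IEEEproof}
On $\{B=b\}$, we have $\mathbf 1_\cA\le e^{\theta_b(X_b+\Delta-x+a)}$. Summing (\ref{tilt}) over $b$ gives
\[
\bE(K;\cA\cap E)\le cx^{3/2}p\,\max_b\bE_b(Ke^{3\Delta/a};E).
\]
By H\"older's inequality, the first claim follows once we show that $\bE_b(K^4)$ and $\bE_b(e^{6\Delta/a})$ grow at most polynomially.

By Lemma~\ref{lemD}(a) and (\ref{hist}), the variables $\sigma$, $K_-$, $X_\xi$, $X^e$ and $Y_i$ have bounded moments of all orders under $\bP_b$. So do the numbers of batches in the corresponding families. The conditional $k$-th moments of $D'$, and of the number of arrivals during it, are at most $c\,(1+Y_*)^k$. It follows that $\bE_b(K^4)\le cx^4$.

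Next, integrate out $D'$ by Lemma~\ref{lemD}(b). With $c_1=6(1+C+c_0C)$, this gives
\[
\bE_b(e^{6\Delta/a})\le2\,\bE_b\bigl(e^{c_1(\sigma+X_\xi+X^e+\max_{i\le b}Y_i)/a}\bigr).
\]
The variables $\sigma+X_\xi$, $X^e$ and $\max_iY_i$ are independent. For $A$ large enough, the first two give bounded factors, by Lemma~\ref{lemD}(b), (\ref{hist}) and the Cauchy--Schwarz inequality. The third gives a factor at most $3b$. This proves the first claim.

The same moment bounds show that the events $\Delta>x^\delta$, $K_->x^\delta$ and $\max_{i\le2n}Y_i>x^\delta$ are exceptional. A batch is discarded with probability at most $\varrho\,\P(B>\varepsilon n)\,\bE_b(D)$, which is negligible. Hence $\cG_1^c$ is exceptional.

For $\cG_2$, we may replace the summands of $R_b(h)$ by their minima with $x^\delta$. By (\ref{tiltmean}) and Lemma~\ref{lemG}, the resulting sum of independent variables has mean
\[
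bm\Gb(h)(1+O(x^{-8\delta}))+\negl .
\]
Its variance is at most $x^\delta$ times this mean. By Bernstein's inequality, a deviation of $x^{-\delta}(x\Gb(h)+a)/4$ from the mean has probability at most $2\exp(-cx^{-3\delta}a)$, which is negligible.

We take a union bound over $b$ and over the values of $h$ at which $\Gb(h)$ is a multiple of $1/\lceil x\rceil$. Since $R_b$ and $\Gb$ are monotone, the estimate extends to all $h$. The same argument, applied to blocks of consecutive $Y_i$, handles $\cG_3$.
\end{IEEEproof}

\subsection{The excess over $x$}

\begin{lemma}
\label{lemZ}
For fixed $z\ge-1$, we have $\bP(B\in I,Z>z)\sim e^{-z}p$. Uniformly in $z\ge-1$,
\[
\bP(B\in I,\ Z>z,\ \cG_3)\le ce^{-z/3}p .
\]
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lemGood}, we may work on $\cG_3$, which depends only on the families. Let $J(z)=\min\{b:X_b>x+za\}$. On $\cG_3$, we have $J(-1)\sim J(0)\sim n$. Given the families, the probability of $\{B\in I,Z>z\}$ is then that of $J(z)\le B\le2n$.

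On $\cG_3$, every $Y_i$ with $i\le2n$ is $o(a)$. As long as $J(z)\le2n$, we therefore have
\[
m\,(J(z)-J(0))=za+o(a)(1+|z|).
\]
Recall that $Q'(n)=m/a$. It follows that $Q(J(z))-Q(J(0))$ tends to $z$ for fixed $z$, and is at least $z/3-c$ for all $z\ge-1$. Finally, $Q(2n)-Q(J(z))\to\infty$ for fixed $z$.

The ratio of the conditional probabilities at $z$ and at $0$ thus tends to $e^{-z}$ and is at most $ce^{-z/3}$, uniformly on $\cG_3$. Taking expectations proves the lemma.
\end{IEEEproof}

\subsection{Reduction to one large batch}

\begin{proposition}
\label{propRed}
Under (W), $p\sim(1-\varrho^*)\P(T>x)$ and
\begin{multline}
\label{red}
\P(\Omega>x)=(1+o(1))\,\bE(L;B\in I)\\
+O(xe^{-cH}p)+p\cdot\negl .
\end{multline}
If $\beta<1/2$, then $p\sim\P(B>n)$. If $\beta>1/2$, then $p/\P(B>n)$ grows faster than any power of $x$.
\end{proposition}

\begin{IEEEproof}
Choose $\eta\in(0,1/2)$ such that $(1-\eta)^\beta+\varepsilon^\beta>1$. Call a batch \emph{giant} if it has more than $(1-\eta)n$ jobs.

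Apply Lemma~\ref{lemD}(b) with $y=(1-\eta)n$ and $\gamma$ close to $1$. For some $\eta'>0$, it gives
\begin{align*}
\P(D>x,\text{ no giant})&\le2e^{-(\gamma(1-\eta)^{\beta-1}+o(1))Q(n)}\\
&\le e^{-(1+\eta')Q(n)} .
\end{align*}
Let $K_0=e^{\eta'Q(n)}$. The probability that the busy period contains a giant batch and another large batch is at most
\[
K_0^2\,\P(B>(1-\eta)n)\,\P(B>\varepsilon n)+\P(K>K_0).
\]
All moments of $K$ are finite, so this is also at most $e^{-(1+\eta')Q(n)}$ if $\eta'$ is small. By H\"older's inequality, the expectation of $K$ on either event is $O(e^{-(1+\eta'/2)Q(n)})$. This is $p\cdot\negl$ by Lemma~\ref{lemTilt}.

Next, consider the event that the first large batch has more than $2n$ jobs. By (\ref{first}), it has probability $k_x\P(B>2n)=O(e^{-cH}p)$. By (\ref{hist}) and Lemma~\ref{lemD}(a), the expectation of $K$ on it is at most $c\,\E(B;B>2n)=O(xe^{-cH}p)$.

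In all other cases with $D>x$, the busy period contains exactly one large batch, whose size lies in $I$. By (\ref{first}), this event contributes
\[
k_x\,\bE(L;\ B\in I,\text{ no batch is discarded})
\]
to $\E(L)$. By (i), $L>0$ and $B\in I$ imply $\cA$. Lemma~\ref{lemGood} thus allows us to drop the last condition, and (\ref{regen}) gives (\ref{red}).

For $C=1$, the same decomposition gives
\[
\P(T>x)=k_x\bP(B\in I,D>x)+o(p).
\]
On $\cG$, we have $|D-X_B|=o(a)$, so Lemma~\ref{lemZ} yields $\P(T>x)\sim\E(K)\,p$. For one server, $\E(K)=1+\varrho\,\E(T)=m$. Since $p$ involves only single-server families, this proves the first claim.

Let $\beta<1/2$ and fix $z>0$. Then $a/\sqrt x$ grows like a power of $x$. Under $\bP_b$, the sum $X_b$ has mean $mb+O(x/a)=mb+o(a)$ and $k$-th central moment $O(x^{k/2})$. The event $|X_B-mB|>za$ is therefore exceptional, and
\[
(1-o(1))\,p\le\P(B>n-za/m)\sim e^z\,\P(B>n).
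\]
Chebyshev's inequality gives
\[
p\ge(1-o(1))\,\P(n+za/m<B\le2n)\sim e^{-z}\,\P(B>n).
\]
Letting $z\to0$ proves the claim.

If $\beta>1/2$, the central limit theorem gives
\[
p\ge c\,\P(n-\sqrt n\le B\le2n)\ge ce^{\sqrt nQ'(n)/2}\,\P(B>n),
\]
and $\sqrt nQ'(n)=x^{\beta-1/2+o(1)}$.
\end{IEEEproof}

\section{The distribution tail of $\Omega$}
\label{secOmega}

\subsection{Regularly varying batch sizes}

Let $U$ have distribution function $G$, and let $\hat S$ be the largest job of an independent batch. Set
\[
\Theta=G(U+\hat S)-G(U).
\]

\begin{theorem}
\label{thP}
Assume that $S$ has a finite exponential moment and that (P) holds. For every $C\ge1$,
\[
\P(\Omega>x)\sim\frac{\alpha\varrho}{\alpha-1}\,\E(\Theta^{\alpha-1})\;x\,\P(B>(1-\varrho^*)x).
\]
\end{theorem}

\begin{IEEEproof}
Since $Q(y)\sim\alpha\log y$, we can choose $\varepsilon$ so small that Lemma~\ref{lemD}(b) applies with $\theta=(2\alpha+4)x^{-1}\log x$. Then $\P(D^\circ>x)\le2x^{-2\alpha-4}$ and $\E((D^\circ)^2;D^\circ>x)=o(1)$. Lemma~\ref{lemD}(a) and dominated convergence give $\E((D^\circ\wedge x)^2)=o(x)$. The second moments of $D^\circ$ and $K^\circ$ are thus $o(x)$.

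Busy periods without a large batch contribute at most $\E(K^\circ;D^\circ>x)=o(x^{-\alpha-1})$ to $\E(L)$. By (\ref{hist}),
\begin{equation}
\label{smallhist}
\int(|\xi|+K_-)\,\dd\chi_x=o(x).
\end{equation}
Let $L_+$ count the late batches arriving after time $0$. Equations (\ref{regen}), (\ref{first}) and (\ref{smallhist}) yield
\[
\P(\Omega>x)=(1+o(1))\,\E'(L_+;B>\varepsilon n)+o(x\,\P(B>x)).
\]

Fix a history and let $B=b$, where $b/n\to s>0$. The $Y_i$ are i.i.d.\ and integrable, so $\E'(Y_*)=o(x)$. By Lemma~\ref{lemD}(a), $\E'(\Delta)=o(x)$, and the mean number of arrivals after $\tau$ is $o(x)$.

By Lemma~\ref{lemG} and the law of large numbers, $X_b(u)/x\to sG(u)$ in probability, uniformly in $u$. By (i), $\tau/x\to s$ in mean. Take $t=rx$ with $0<r<s$. By (iii), $v\to G^{-1}(r/s)$ and
\[
\Omega_t/x\to s\bigl[G(G^{-1}(r/s)+\hat S)-r/s\bigr]
\]
in probability. We integrate over $r$ in (\ref{comp}), with $t_0=\infty$. Provided that $\P(s\Theta=1)=0$, which excludes only countably many $s$, this gives
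\[
x^{-1}\E'(L_+\mid\xi,B=b)\to\varrho s\,\P(s\Theta>1).
\]

The left-hand side is at most $c\,(1+|\xi|+b)/x$. Given $B>\varepsilon n$, the variable $B/n$ is uniformly integrable and converges to a Pareto variable. Together with (\ref{smallhist}) and the convergence of $\chi_x$, this justifies integrating the limit. Since $\Theta\le1$, we obtain
\[
\frac{\P(\Omega>x)}{x\,\P(B>n)}\to\alpha\varrho\int_1^\infty s^{-\alpha}\,\P(s\Theta>1)\,\dd s ,
\]
and the integral equals $\E(\Theta^{\alpha-1})/(\alpha-1)$.
\end{IEEEproof}

The same proof applies to the residual busy period $\widetilde T$ considered in~\cite{GQS}, with $\Theta$ replaced by the uniform variable $\Gb(U)$. For exponential job sizes, $\Theta=\Gb(U)G(\hat S)$, so that under (P)
\[
\P(\Omega>x)\sim\E\bigl(G(\hat S)^{\alpha-1}\bigr)\,\P(\widetilde T>x).
\]

\subsection{Lognormal and Weibull batch sizes}

Define
\[
\Psi(\omega)=\int_0^\infty e^{-z}\bigl(1-e^{-\omega z^\nu}\bigr)\,\dd z .
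\]
This function satisfies $\Psi(\omega)\sim\Gamma(1+\nu)\,\omega$ as $\omega\to0$, and $\Psi(\omega)\to1$ as $\omega\to\infty$.

\begin{theorem}
\label{thW}
Assume (W) and (S). Let $n=(1-\varrho^*)x$ and $H=nQ'(n)$, and let $T$ be the busy period of the single-server queue. For every $C\ge1$,
\begin{multline}
\label{main}
\frac{\P(\Omega>x)}{(1-\varrho^*)\P(T>x)}\sim\\
\varrho^*\,\Gamma(1+\nu)\,\frac xH\,\pi(1/H)+\Psi\bigl(n\,\pi(1/H)\bigr).
\end{multline}
Given $\Omega>x$, the probability that the batch has at least $n/2$ jobs equals, up to $o(1)$, the share of the second term in this sum.
\end{theorem}

The sum has a simple meaning. A busy period longer than $x$ ends at time $x+O(a)$. A job of size $S$ present near its beginning leaves about $x\Gb(S)$ before its end. Such a job is therefore late with probability of order $\pi(1/H)$. The first term counts the small batches that arrive within a time of order $a$ after the large one. The second is the probability that at least one of the $n$ jobs of the large batch is late.

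\begin{IEEEproof}
Write $\pi_H=\pi(1/H)$ and $\omega=n\pi_H$. By Lemma~\ref{lemG} and Potter's bounds, $\pi_H\ge H^{-\nu-1}$ for large $x$, and
\begin{equation}
\label{potter}
\pi(z/H)\le cz^{\nu+1}\pi_H,\qquad z\ge1 .
\end{equation}
Both error terms in (\ref{red}) are thus $o(a\pi_Hp)$. It remains to evaluate $\bE(L;B\in I)$. Write $L=L_-+L_0+L_+$, according to whether the late batch arrives before, at or after time $0$.

We work on $\{B\in I\}$. By Lemma~\ref{lemGood}, we may impose or remove $\cG$ within $\cA$. On $\cG$, the existence of a late batch implies $Z\ge-o(1)$. Moreover, $B/n=1+Z/H+o(1)$ and, uniformly in $h$,
\begin{equation}
\label{left}
\frac{R_B(h)}a=(1+o(1))\,\frac Bn\,H\Gb(h)+o(1).
\end{equation}
Here and below, the $o(1)$ terms have deterministic bounds. When an equivalence involves such a term, the term may differ in the two directions.

\emph{Step 1: earlier batches.} Suppose that a batch of the history, with largest job $h$, is late. On $\cG$, (ii) and (\ref{left}) give $H\Gb(h)<3(Z+2)$.

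Consider, for a given $y$, the batches of the history with $\Gb(h)<y$. By the definition of $\chi_x$, their mean number on $\{K_-\le x^\delta\}$ is at most
\[
\sum_{j\le x^\delta+1}\ \sum_{i<j}\E(B)\,\pi(y)\le cx^{2\delta}\pi(y).
\]
The history is independent of $(B,Z)$ and of $\cG_3$. Lemma~\ref{lemZ} and (\ref{potter}) therefore give
\[
\bE(L_-;B\in I)\le cx^{2\delta}\pi_Hp+p\cdot\negl=o(a\pi_Hp).
\]

\emph{Step 2: later batches.} On $\cG$, we have $\tau\le3x$, and no batch arriving after $\tau$ is late. Up to $p\cdot\negl$, we may thus use (\ref{comp}) with $t_0=3x$, for the truncated queue, whose arrival rate tends to $\varrho$. In the integrand we impose $\cG$, now for the system with an extra batch.

Put $t=ra$. By (iii), the extra batch is late if and only if
\begin{equation}
\label{latecond}
R_B(v+\hat S)/a<Z-r+o(1).
\end{equation}
This requires $r<Z+1$. It also requires $R_B(v)\ge X_B-t\ge x-x^\delta$, so that $\Gb(v)\ge1/3$ by (\ref{left}), and $v$ is bounded. Lemma~\ref{lemG} then gives $\Gb(v+\hat S)\ge c\,\Gb(\hat S)$. Lateness thus implies
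\begin{equation}
\label{dom}
r<Z+1,\qquad H\Gb(\hat S)<c\,(Z+2).
\end{equation}

Now fix $z_0$, and let $-1<Z\le z_0$ and $r\le z_0+1$. Then $B\sim n$, and $t<\tau$ by (i). Also $R_B(v)\sim x$, so $v=o(1)$. By Lemma~\ref{lemG}, $\Gb(v+\hat S)\sim\Gb(\hat S)$ uniformly in $\hat S$. Condition (\ref{latecond}) becomes
\[
H\Gb(\hat S)<Z-r+o(1).
\]

The variable $\hat S$ is independent of $(B,Z)$ and of $\cG_3$. Since $\E(B)<\infty$, Lemma~\ref{lemG} gives, locally uniformly in $z$,
\[
\bP(H\Gb(\hat S)<z)/\pi_H\to\E(B)\,(z^+)^\nu .
\]
By (\ref{potter}), this ratio is at most $c\,(1+z^+)^{\nu+1}$. Lemma~\ref{lemZ} provides the limit distribution of $Z$. With (\ref{dom}), it also shows that the range $Z>z_0$ contributes at most $a\pi_Hp$ times a quantity that vanishes as $z_0\to\infty$. Hence
\begin{align*}
\bE(L_+;B\in I)&\sim\varrho^*a\pi_Hp\int_0^\infty e^{-z}\int_0^z(z-r)^\nu\,\dd r\,\dd z\\
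&=\varrho^*\,\Gamma(1+\nu)\,a\pi_Hp .
\end{align*}

\emph{Step 3: the large batch.} On $\cG$, by (ii) and (\ref{left}), this batch can be late only if $H\Gb(\hat S_B)<3(Z+2)$. For $-1<Z\le z_0$, it is late if and only if $H\Gb(\hat S_B)<Z+o(1)$. The variables $\hat S_B$ and $Z$ are dependent, and we decouple them as follows.

Choose $y_0=y_0(x)$ such that $n\pi(y_0)\sim x^\delta$. Call the $i$-th job \emph{long} if $\Gb(S_i)<y_0$. By (\ref{tiltmean}) and Chernoff's bound, outside an exceptional event the batch contains at least one and at most $3x^\delta$ long jobs. In that case $\Gb(\hat S_B)=\Xi$, where
\[
\Xi=\min\{\Gb(S_i):\ i\le B,\ i\text{ long}\},\qquad\min\emptyset=\infty .
\]

Replace each long $S_i$ by an independent copy of $S$ conditioned not to be long. The new size is smaller. Delete the batches that the job begot after this new age, together with their descendants. Let $Z^-$ be the resulting value of $Z$. Then $Z^-\le Z$ always. Outside an exceptional event, $Z-Z^-\le3x^{2\delta}/a=o(1)$.

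The new job sizes are i.i.d., and they are independent of the sequence $(S_i\mathbf 1_{i\text{ long}})$. Given $B$, the variables $Z^-$ and $\Xi$ are therefore independent, and
\[
g_B(z):=\bP(H\Xi<z\mid B)=1-\bigl(1-\pi(y_0\wedge z/H)\bigr)^B .
\]
This function is non-decreasing in $z$. By (\ref{potter}), it is at most $c\,(1+z^+)^{\nu+1}(\omega\wedge1)$. For fixed $z\ne0$ and $B\sim n$, regular variation and $n\pi(y_0)\to\infty$ give
\[
g_B(z)=1-e^{-\omega(z^+)^\nu}+o(\omega\wedge1).
\]

We rewrite the conditions for lateness in terms of $\Xi$ and $Z^-$, integrate out $\Xi$, and then return from $Z^-$ to $Z$. These substitutions cost $p\cdot\negl$ by Lemma~\ref{lemGood}, because $\{B\in I,Z^->-1\}\subset\cA$. As in Step~2, Lemma~\ref{lemZ} controls the range $Z>z_0$ and provides the limit distribution of $Z$, which has no atom. We obtain
\[
\bE(L_0;B\in I)=\bigl(\Psi(\omega)+o(\omega\wedge1)\bigr)\,p\sim\Psi(\omega)\,p ,
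\]
since $\Psi(\omega)$ has the order of $\omega\wedge1$, and $\omega\ge x^{-\nu-1}$.

The three steps and Proposition~\ref{propRed} give (\ref{main}). In a busy period with a single large batch, only that batch can have at least $n/2$ jobs. This proves the last claim.
\end{IEEEproof}

\section{Influence of the load}
\label{secLoad}

We first separate the regimes contained in (\ref{main}).

\begin{corollary}
\label{corPhases}
Assume (W) and (S), and let $C\ge1$.

(a) If $\beta<1/(1+\nu)$, then
\[
\P(\Omega>x)\sim\varrho^*\,\Gamma(1+\nu)\,\frac xH\,\pi(1/H)\,\P(B>n).
\]

(b) If $1/(1+\nu)<\beta<1/\nu$, then
\[
\P(\Omega>x)\sim(1-\varrho^*)\,\P(T>x).
\]

(c) If $\beta>1/\nu$, then
\[
\P(\Omega>x)\sim(1-\varrho^*)\,\Gamma(1+\nu)\,n\,\pi(1/H)\,\P(T>x).
\]

Moreover, the ratio $\P(\Omega>x)/\P(B>(1-\varrho^*)x)$ tends to
\[
\begin{cases}
1&\text{if }1/(1+\nu)<\beta<\min(1/\nu,1/2),\\
0&\text{if }1/\nu<\beta<1/2,\\
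\infty&\text{if }\beta<1/(1+\nu)\text{ or }\beta>1/2 .
\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
The first term in (\ref{main}) is $x^{1-\beta(1+\nu)+o(1)}$, and the argument of $\Psi$ is $x^{1-\beta\nu+o(1)}$. The first term is $O(1/H)$ times that argument. The claims follow from the behavior of $\Psi$ at $0$ and at infinity, from $1/(1+\nu)<1/2$, and from the last part of Proposition~\ref{propRed}.
\end{IEEEproof}

Take exponential job sizes and $\P(B>y)\sim e^{-y^\beta}$ with $0<\beta<1/2$. The result is then fully explicit:
\begin{multline*}
\P(\Omega>x)\sim e^{-n^\beta}\Bigl[\frac{\varrho^*m\,\Gamma(1+m)}{\beta^{1+m}}\,n^{1-\beta(1+m)}\\
+\Psi\bigl(\beta^{-m}n^{1-\beta m}\bigr)\Bigr].
\end{multline*}
For a fixed batch size distribution, the queue goes through all three regimes as the load increases. The transitions occur at $\varrho^*=(1-2\beta)/(1-\beta)$ and at $\varrho^*=1-\beta$. Table~\ref{tab} gives the order of the bracket for $\beta=1/3$, where these loads are $1/2$ and $2/3$.

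\begin{table}[htb]
\centering
\caption{Order of $\P(\Omega>x)/\P(B>(1-\varrho^*)x)$ for exponential job sizes and $\P(B>y)\sim\exp(-y^{1/3})$}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Load $\varrho^*$&$0.1$&$0.3$&$0.6$&$0.75$&$0.9$\\
\midrule
Regime&(a)&(a)&(b)&(c)&(c)\\
Order&$x^{8/27}$&$x^{4/21}$&$1$&$x^{-1/3}$&$x^{-7/3}$\\
\bottomrule
\end{tabular}
\end{table}

One aim of~\cite{GQS} was to rank PS and FIFO by their probabilities of missing a deadline. For power tails, we compare PS with a single FIFO server of the same total capacity, whose batch sojourn time is denoted by $\Omega_{\mathrm F}$.

\begin{corollary}
\label{corFIFO}
Under the assumptions of Theorem~\ref{thP},
\[
\frac{\P(\Omega>x)}{\P(\Omega_{\mathrm F}>x)}\to\alpha\,\E\bigl((m\Theta)^{\alpha-1}\bigr).
\]
Suppose that job sizes are exponential and $\alpha\ge2$, and fix the distribution of $B$. Then there is a unique load in $(0,1)$ below which this limit is less than $1$ and above which it exceeds $1$.
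\end{corollary}

\begin{IEEEproof}
By Chernoff's bound and regular variation, the work of a batch has a tail asymptotic to that of $B$. The subexponential asymptotics of the $M/G/1$ workload~\cite{Pakes} then give
\[
\P(\Omega_{\mathrm F}>x)\sim\varrho m\int_x^\infty\P(B>y)\,\dd y\sim\frac{\varrho m\,x\,\P(B>x)}{\alpha-1}.
\]
The batch's own work has a lighter tail than the workload and does not contribute. Theorem~\ref{thP} yields the limit.

For exponential job sizes, the limit equals
\[
\E\Bigl[\Bigl(\int_0^{\hat S}e^{-(1-\varrho^*)u}\,\dd u\Bigr)^{\alpha-1}\Bigr].
\]
This is continuous and strictly increasing in $\varrho^*$, and it is less than $1$ at $\varrho^*=0$. As $\varrho^*\to1$, it tends to $\E(\hat S^{\alpha-1})\ge\E(\hat S)^{\alpha-1}>1$.
\end{IEEEproof}

\section{Conclusion}
\label{secConc}

We have obtained exact asymptotics for the batch sojourn time in a multi-core PS queue with light-tailed jobs and heavy-tailed batches. For lognormal and Weibull batch sizes, under (S), the comparison between $\Omega$ and the busy period is governed by the shape $\beta$ and by the ratio $\nu$ of two decay rates. In regime (a), and for power tails, sharing the capacity among jobs does not protect small requests from large ones. In regime (c), the tail of the busy period overestimates the probability of missing a deadline by a power of that deadline.

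The results do not cover geometric or other light-tailed batch sizes, for which the single-server exponential model with geometric batches is treated in~\cite{GSNQ2}. Theorem~\ref{thW} also leaves out job sizes that fail (S), such as bounded ones. The load and the number of cores are fixed throughout, and we give no rate of convergence.

\appendix[Proof of Lemma \ref{lemD}]

Fix $\ell>0$, and set $\varphi(r)=r+C(r-\ell)^+$ and $\bar s=\E(\varphi(S))$. Since $\bar s\to1$ as $\ell\to\infty$, we may assume $\varrho^*\bar s<1$. Let $\Phi(t)$ be the sum of $\varphi$ over the residual job sizes at time $t$.

Between arrivals, $\Phi$ decreases at rate at least $1/C$ while it is positive. It decreases at rate at least $1$ while $\Phi>C\ell$. Indeed, in that case either all cores are busy, or some job with residual size greater than $\ell$ is served at rate $1/C$.

Let $V$ be the workload of a unit-speed single server with the same arrivals, job sizes $\varphi(S)$, and $V(0)=\Phi(0)\le(1+C)|\xi|$. Then $\Phi\le V+C\ell$ at all times. The $C$-core queue is thus empty, at the latest, when $V$ has stayed at zero for a time $d=C^2\ell$. Hence
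\begin{equation}
\label{geom}
D(\xi)\le T_0+d+\sum_{i=1}^{M}(d+T_i).
\end{equation}
Here $T_0$ is the first time at which $V$ vanishes, the $T_i$ are its subsequent busy periods, and $M$ is geometric with success probability $e^{-\varrho d}$. These variables are independent.

The same bound holds for $D$, with $T_0$ a busy period of $V$. It also holds for the truncated queue, whether or not $V$ is truncated. Truncating $V$ only increases the success probability.

For (a), we use the untruncated $V$. The time $T_0$ is a subordinator as a function of $V(0)$. Like the $T_i$, it has a finite $k$-th moment whenever the work of a batch has one. Part (a) follows from (\ref{geom}).

For (b), we use the truncated $V$. Choose $\ell$ and $\lambda$ such that
\[
\frac1{1-\varrho^*\bar s}<\lambda\le2m,\qquad\frac{\gamma\lambda\bar s}m<\gamma_0 .
\]
Let $s=\lambda\theta$ and $s'=\log\E(e^{s\varphi(S)})$. As $y\to\infty$, we have $s\to0$ and $s'\sim s\bar s$, uniformly in $\theta$. Hence $s'\le\gamma'Q(y)/y$ for some $\gamma'<\gamma_0$.

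The function $Q(u)/u$ is regularly varying with negative index. By Potter's bounds, there are $\gamma''<\gamma_0$ and $u_0$ such that $s'u\le\gamma''Q(u)$ for $u_0\le u\le y$. By the definition of $\gamma_0$, the function $e^{-(1-\gamma'')Q(u)}$ is integrable at infinity. Dominated convergence then gives
\begin{align*}
\E(e^{s'B}-1;B\le y)&\le s'\int_0^ye^{s'u}\,\P(B>u)\,\dd u\\
&=(1+o(1))\,s\bar s\,\E(B).
\end{align*}
For large $y$, the product of the left-hand side and $\varrho$ is therefore at most $s-\theta$. It follows that $e^{sV(t)+\theta t}$, stopped at $T_0$, is a supermartingale, and
\[
\E(e^{\theta T_0})\le e^{sV(0)}\le e^{c_0\theta|\xi|}.
\]
In the same way, a busy period of $V$ satisfies
\[
\E(e^{\theta T_i})\le\E(e^{s'B}\mid B\le y)=1+o(1).
\]
Since $d$ is fixed, the last two terms of (\ref{geom}) contribute a factor $1+o(1)$. This proves (b). $\blacksquare$

\end{document}
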